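# The signed gradient flow on strongly convex functions: settling-time bounds and a critical norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cortés proved that the signed gradient flow of a twice differentiable, strongly convex function on $\mathbb R^d$ reaches the minimizer $x_*$ at a finite time $T$. We study how $T$ depends on the initial error, the dimension and the condition number $\kappa$. We show that $T\le(9\kappa/8)^{1/3}\|x_0-x_*\|_3$, and that no dimension-free bound in a $p$-norm can have a smaller order in $\kappa$. For each $\kappa>1$, dimension-free bounds hold below a finite critical exponent $p_*(\kappa)>3$ and fail above it. We prove that $p_*(\kappa)=3+\Theta(\kappa^{-1/4})$ as $\kappa\to\infty$, and that $p_*(\kappa)\sim2\log_2\frac1{\kappa-1}$ as $\kappa\downarrow1$. The 3-norm bound also allows singular Hessians whose kernel is orthogonal to the gradient, and we apply it to consensus with matrix weights.

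*Key words:* Signed gradient flow; Finite-time convergence; Settling time; Condition number; Network consensus

## 1 Introduction

**Problem statement.** Let $f:\mathbb R^d\to\mathbb R$ be twice differentiable, with Hessian eigenvalues in $[\mu,L]$, where $\mu>0$. Let $x_*$ be its minimizer and $\kappa=L/\mu$. Cortés [2] introduced the signed gradient flow

$$\dot x=-\operatorname{sgn}(\nabla f(x)),\qquad x(0)=x_0,\tag{1}$$

along with the normalized gradient flow. By his main theorem [2, Theorem 9], solutions of (1) reach $x_*$ at a time $T\le\|\nabla f(x_0)\|_1/\mu$.

Each coordinate has speed at most one, so $T\ge\|x_0-x_*\|_\infty$, with equality if $\kappa=1$. If $\kappa>1$, coordinates can be driven away from their targets. We measure the resulting delay by asking for which $p$ there is an estimate

$$T\le K\,\|x_0-x_*\|_p\tag{2}$$

with $K$ depending only on $\kappa$ and $p$. The estimate becomes stronger as $p$ grows. We call the supremum of the admissible $p$ the *critical exponent* $p_*(\kappa)$.

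**Literature review.** The flow (1) is steepest descent for the maximum norm [1]. Finite-time and fixed-time variants of the flows in [2] are studied in [4, 11]. For the normalized flow, the settling time is the length of a gradient trajectory, for which we refer to [5]. Our results concern the signed flow.

Ma, Wu and E [7] proved finite-time convergence of (1) under the Polyak–Łojasiewicz inequality. Leplat, Mayorga, Hildebrand and Gasnikov [6, Section 3.6] extended this to arbitrary norms and set-valued dynamics. In our setting their estimate gives

$$T\le\sqrt{2(f(x_0)-f(x_*))/\mu}\le\sqrt\kappa\,\|x_0-x_*\|_2.\tag{3}$$

Richtárik and Qian [10, Theorem 3.1] analyze discrete steepest descent using the fact that the distance to $x_*$ grows by at most the distance traveled. In continuous time, their argument shows that $(t+\|x_0-x_*\|_\infty)(f(x(t))-f(x_*))$ is nonincreasing. Combined with (3), this yields

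$$T=O\big((\kappa\,\|x_0-x_*\|_\infty\|x_0-x_*\|_2^2)^{1/3}\big).\tag{4}$$

This is the strongest estimate we know how to extract from earlier work, and our first Lyapunov function refines that argument. None of these estimates gives (2) for any $p>2$.

**Statement of contributions.** For the functions in the problem statement, we prove (2) with

- $p=3$ and $K=(9\kappa/8)^{1/3}$;
- $p=3+\frac1{16}\kappa^{-1/4}$ and $K=8\kappa^{1/3}$;
- any $p$ such that $3\le p\le2\log_2\frac{\kappa+1}{\kappa-1}$, and $K=5p$.

The first bound implies (4), since $\|v\|_3^3\le\|v\|_\infty\|v\|_2^2$.

We then construct smooth functions and initial states for which every solution is slow. They show that the factor $\kappa^{1/3}$, the order $\kappa^{-1/4}$ of the gain over $p=3$, and the leading term $2\log_2\frac1{\kappa-1}$ are all optimal. For large $\kappa$ and $d\ge C\log^2\kappa$, the worst settling time from the cube $\|x_0-x_*\|_\infty\le1$ is

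$$\kappa^{1/3}d^{\,1/3-\Theta(\kappa^{-1/4})}$$

up to absolute constant factors. On this cube, the bound of [2] gives $\kappa d$, while (3) and (4) give $(\kappa d)^{1/2}$ and $O((\kappa d)^{1/3})$. These are worst-case comparisons. Bounds in terms of $\nabla f(x_0)$ or $f(x_0)$ can be smaller at particular initial states.

**Organization.** Section 2 develops the estimates we need along solutions. Section 3 proves the upper and lower bounds and deduces the behavior of the critical exponent. Section 4 treats consensus, and Section 5 concludes.

**Notation.** We write $a_+=\max\{a,0\}$, $v'$ for the transpose of $v$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The set-valued sign is $\operatorname{Sgn}(a)=\{\operatorname{sgn}a\}$ for $a\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. It acts componentwise on vectors. The class $\mathcal F_\kappa^d$ consists of the twice differentiable functions on $\mathbb R^d$ whose Hessian eigenvalues lie in $[1,\kappa]$ everywhere. Multiplying $f$ by a positive number does not change (1), so this normalization loses nothing. The letters $c,C$ denote positive absolute constants that may change between occurrences.

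## 2 Nonsmooth analysis of the signed flow

We first fix the hypotheses and record how $f$ and its gradient evolve. We then prove two integral inequalities for a single coordinate. Summing them over the coordinates will give bounds independent of $d$.

### 2.1 Solutions and their first- and second-order evolution

The right-hand side of (1) is measurable and bounded, so Filippov solutions exist on $[0,\infty)$ [3]. Since $\nabla f$ is continuous, each of them satisfies

$$\dot x\in-\operatorname{Sgn}(\nabla f(x))\quad\text{a.e.}\tag{5}$$

By a *solution* we mean any absolutely continuous solution of (5). Its *settling time* $T$ is the first time at which $\nabla f(x(t))=0$. Both our upper and our lower bounds hold for every solution.

The upper bounds need hypotheses only on part of the domain.

**Assumption 1** *The function $f$ is twice differentiable. The connected component $S$ of $\{f\le f(x_0)\}$ containing $x_0$ is convex and contains a critical point $x_*$. At every point of $S$, the nonzero eigenvalues of the Hessian lie in $[\mu,L]$, with $\mu>0$, and the gradient is orthogonal to the kernel of the Hessian. We set $\kappa=L/\mu$.*

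The orthogonality condition comes from [2, Theorem 9]. That theorem uses a compact invariant set and a kernel of constant dimension. We use a convex component of a sublevel set instead.

Under Assumption 1, $f$ is convex on $S$ and $x_*$ minimizes it there. In this section and in the proof of Theorem 6, we translate so that $x_*=0$ and $f(x_*)=0$. Along a solution, put

$$F(t)=f(x(t)),\qquad g(t)=\nabla f(x(t)),\qquad G(t)=\|g(t)\|_1.$$

The next lemma is essentially the second-order computation of [2].

**Lemma 2** *Under Assumption 1, the solution stays in $S$, the function $g$ is Lipschitz, and*

$$\dot F=-G,\qquad \dot G\le-\|\dot g\|_2^2/L\quad\text{a.e.}\tag{6}$$

*Moreover, $T$ is finite, $g(t)=0$ for $t\ge T$, and*

$$F(t)\ge\tfrac\mu2(T-t)^2,\qquad0\le t\le T.\tag{7}$$

**PROOF.** The chain rule and (5) give $\dot F=-G$, so the solution stays in $S$. The gradient is $L$-Lipschitz on the convex set $S$. Hence $g$ is Lipschitz and $\dot g=H\dot x$ a.e., where $H$ is the Hessian at $x(t)$.

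Since $\dot g_i=0$ a.e. on $\{g_i=0\}$, we have $\frac d{dt}|g_i|=-\dot x_i\dot g_i$ a.e. Thus $\dot G=-\dot x'H\dot x$, and $H^2\preceq LH$ gives (6).

Let $\pi$ be the orthogonal projection onto the range of $H$. Then $G=-g\cdot\pi\dot x\le G\|\pi\dot x\|_2$. For almost every $t<T$ it follows that $\|\pi\dot x\|_2\ge1$, and so $\dot G\le-\mu$. Therefore $T<\infty$ and $G(t)\ge\mu(T-t)$. As $F(T)=0$, integration gives (7). After time $T$ we have $F=0$, and hence $G=0$. •

**Lemma 3** *Under Assumption 1, let $x\in S$ and $g=\nabla f(x)$. Then*

$$f(x)\le g\cdot x-\frac{\|g\|_2^2}{2L}.\tag{8}$$

*If the Hessian is positive definite on $S$, then also*

$$f(x)\le g\cdot x-\frac\mu2\|x\|_2^2,\qquad\Big\|x-\frac{2g}{L+\mu}\Big\|_2\le\frac{\kappa-1}{\kappa+1}\|x\|_2.\tag{9}$$

**PROOF.** The Hessian bounds on the segment $[0,x]$ give (9). Inequality (8) is classical under global bounds [8], and we check that its proof stays inside $S$. Assume $g\ne0$. A segment can leave $S$ only at a point where $f=f(x_0)$.

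The point $x-sg$ lies in $S$ for small $s>0$, and while it does,
$$f(x-sg)\le f(x)-(s-Ls^2/2)\|g\|_2^2.$$
It therefore stays in $S$ up to $s=1/L$, which gives $\|g\|_2^2\le2Lf(x)$. Similarly, $f(sg)\le Ls^2\|g\|_2^2/2<f(x)$ while $sg\in S$ and $0\le s<1/L$. Hence $g/L\in S$. By convexity,
$$f(x)+g\cdot(g/L-x)\le f(g/L)\le\|g\|_2^2/(2L),$$
which is (8). •

### 2.2 Estimates for a single coordinate

In this subsection, $y,w:[0,\tau]\to\mathbb R$ are Lipschitz functions with $\dot y\in-\operatorname{Sgn}(w)$ a.e., and $r=|y(0)|$. Later they will be $x_i$ and $g_i$.

The first estimate rests on the following observation. If $|y(t)|$ is close to $t$ and $t$ is much larger than $r$, then $y$ has moved outward almost all the time. So if $w$ is now driving $y$ inward, then $w$ vanished recently, and it can be large only if $\dot w$ has been large.

**Proposition 4** *For $0<\varepsilon\le1/16$,*

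$$\int_0^\tau t^\varepsilon\Big(wy-(1-2\varepsilon)t|w|-\frac{w^2}4-\frac\varepsilon3t^2\dot w^2\Big)dt\le33\,r^{3+\varepsilon}+8100\,\varepsilon^4\int_0^\tau t^\varepsilon y^2\,dt.$$

**PROOF.** Define
$$e(t)=\big(|y(t)|-(1-2\varepsilon)t\big)_+,\qquad A=\{t\in(0,\tau):wy>0,\ e>0\}.$$
Then $e(t)\le r+2\varepsilon t$. The quantity $wy-(1-2\varepsilon)t|w|$ equals $|w|e$ on $A$ and is nonpositive elsewhere in $(0,\tau)$.

Suppose $t\in A$ and $w(t)>0$. Then
$$(1-2\varepsilon)t<y(t)\le r+t-2\,|\{s\le t:w(s)>0\}|,$$
so

$$|\{s\le t:w(s)>0\}|<r/2+\varepsilon t.\tag{10}$$

The symmetric statement holds if $w(t)<0$. Applying these bounds to the two parts of $A$ gives

$$|A\cap[0,t]|\le r+2\varepsilon t\qquad\text{for all }t\ge0.\tag{11}$$

*Early times.* The set $A\cap[0,r/\varepsilon]$ has measure at most $3r$, and on it $|w|e-w^2/4\le e^2\le9r^2$. The first three terms of the integrand therefore contribute at most $27r^3(r/\varepsilon)^\varepsilon\le33r^{3+\varepsilon}$ on this set.

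*Late times.* Let $B=A\cap(r/\varepsilon,\infty)$. It remains to bound
$$J=\int_Bt^\varepsilon|w|e\,dt-\frac\varepsilon3\int_0^\tau t^{2+\varepsilon}\dot w^2\,dt.$$
Put $\rho=(1-3\varepsilon/2)^{-1}\le32/29$. For $t\in B$ we have $e(t)\le3\varepsilon t$. Moreover, (10) or its symmetric version shows that $w$ has a zero in $[t/\rho,t]$. The Cauchy–Schwarz inequality gives
$$w(t)^2\le\frac32\varepsilon t\int_{t/\rho}^t\dot w(s)^2\,ds.$$
By Fubini's theorem and $\frac94\rho^{2+\varepsilon}\le3$,
$$\int_Bt^\varepsilon w^2\,dt\le\frac32\varepsilon\int_0^\tau\dot w(s)^2\int_s^{\rho s}t^{1+\varepsilon}\,dt\,ds\le3\varepsilon^2\int_0^\tau s^{2+\varepsilon}\dot w(s)^2\,ds.$$
Consequently,

$$J\le\int_Bt^\varepsilon\Big(|w|e-\frac{w^2}{9\varepsilon}\Big)dt\le\frac{81}4\varepsilon^3\int_Bt^{2+\varepsilon}\,dt.\tag{12}$$

Consider an interval $(s,2s]$, with $s=2^k$ and $k\in\mathbb Z$, that contains a point $t\in B$. Then $r<2\varepsilon s$, so (11) gives $|B\cap(s,2s]|\le6\varepsilon s$. For $u\in[s/2,s]$,
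$$|y(u)|\ge|y(t)|-(t-u)\ge u-2\varepsilon t\ge u/2.$$
It follows that
$$\int_{B\cap(s,2s]}u^{2+\varepsilon}\,du\le24\varepsilon(2s)^\varepsilon s^3,\qquad\int_{s/2}^su^\varepsilon y(u)^2\,du\ge\frac7{96}\Big(\frac s2\Big)^\varepsilon s^3.$$
The first integral is thus at most $400\varepsilon$ times the second. Summing over these intervals and using (12) gives $J\le8100\varepsilon^4\int_0^\tau t^\varepsilon y^2\,dt$. •

The second estimate is suited to $\kappa$ near one. It controls $y$ through its values at the times when $w$ fails to drive it inward.

**Proposition 5** *Let $p\ge3$ and $E=\{t\in[0,\tau]:wy\le0\}$. Then*

$$\int_0^\tau t^{p-3}y^2\,dt\le\frac{(2p+1)^p}p\,r^p+2^{p-1}\int_Et^{p-3}y^2\,dt.$$

**PROOF.** For $t,a\ge0$, let
$$\psi(t,a)=\int_0^a(t+s)^{p-3}(a-s)^2\,ds.$$
For $t>0$ we have
$$\partial_t\psi-\partial_a\psi=-t^{p-3}a^2,\qquad0\le\partial_a\psi\le(t+a)^{p-3}a^2.$$
Almost everywhere, the derivative of $|y|$ equals $-1$ outside $E$ and is at most $1$ on $E$. Integrate the derivative of $\psi(t,|y(t)|)$, using $\psi\ge0$ and $|y|\le r+t$, to obtain
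$$\int_0^\tau t^{p-3}y^2\,dt\le\psi(0,r)+2\int_E(2t+r)^{p-3}y^2\,dt.$$
Here $\psi(0,r)=2r^p/(p(p-1)(p-2))\le r^p/p$. In the last term, the times $t\le pr$ contribute at most
$$2\int_0^{pr}(2t+r)^{p-1}\,dt=\frac{(2p+1)^p-1}p\,r^p.$$
For $t>pr$ we have $2(2t+r)^{p-3}\le2^{p-1}t^{p-3}$, because $(1+\frac1{2p})^{p-3}<2$. Adding these bounds proves the claim. •

## 3 Settling time of the signed gradient flow

We now prove the dimension-free bounds, construct functions that limit any further improvement, and compare the two.

### 3.1 Upper bounds

**Theorem 6** *Under Assumption 1, every solution starting at $x_0$ satisfies*

*(i) $T\le(9\kappa/8)^{1/3}\|x_0-x_*\|_3$.*

*If the Hessian is positive definite on $S$, it also satisfies*

*(ii) $T\le8\kappa^{1/3}\|x_0-x_*\|_p$ for $p=3+\frac1{16}\kappa^{-1/4}$;*

*(iii) $T\le5p\,\|x_0-x_*\|_p$ for every $p\ge3$ with $2^p\big(\frac{\kappa-1}{\kappa+1}\big)^2\le1$.*

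**PROOF.** (i) Let $e_i(t)=(|x_i(t)|-t)_+$ and consider
$$W(t)=tF(t)+\frac L{12}\sum_{i=1}^de_i(t)^3.$$
By (6) and (8),
$$\frac d{dt}(tF)=F-tG\le\sum_i\Big(g_ix_i-t|g_i|-\frac{g_i^2}{2L}\Big)\le\frac L2\sum_{i:\,g_ix_i>0}e_i^2.$$
Each $e_i$ is nonincreasing, and $\frac d{dt}e_i^3=-6e_i^2$ when $g_ix_i>0$. Hence $W$ is nonincreasing, and
$$tF(t)\le\frac L{12}\|x_0\|_3^3.$$
Taking $t=T/3$ and using (7) gives $\frac2{27}\mu T^3\le\frac L{12}\|x_0\|_3^3$, which is (i).

(ii) Scale $f$ so that $L=1$ and $\mu=1/\kappa$. Put $\varepsilon=\kappa^{-1/4}/16$ and
$$V(t)=\frac{t^{1+\varepsilon}}{1+\varepsilon}F(t)+\frac{\varepsilon\,t^{2+\varepsilon}}{2+\varepsilon}G(t).$$
From (6),
$$\dot V\le t^\varepsilon\Big(F-(1-2\varepsilon)tG-\frac\varepsilon3t^2\|\dot g\|_2^2\Big).$$
Averaging (8) and the first inequality in (9) gives
$$F\le g\cdot x-\frac14\|g\|_2^2-\frac1{4\kappa}\|x\|_2^2.$$
Substitute this bound, integrate, and apply Proposition 4 to each pair $(x_i,g_i)$. For every $\tau\ge0$,
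$$V(\tau)\le33\|x_0\|_p^p+\Big(8100\varepsilon^4-\frac1{4\kappa}\Big)\int_0^\tau t^\varepsilon\|x\|_2^2\,dt\le33\|x_0\|_p^p.$$
At $\tau=T/3$, inequality (7) yields
$$T^p\le33\cdot\frac{27}2\,3^\varepsilon(1+\varepsilon)\,\kappa\|x_0\|_p^p\le512\,\kappa\|x_0\|_p^p.$$
Since $p\ge3$, this proves (ii).

(iii) Let $\eta=(\kappa-1)/(\kappa+1)$. If $g_ix_i\le0$, then $|x_i|\le|x_i-2g_i/(L+\mu)|$. So (9) implies
$$\sum_{i:\,g_ix_i\le0}x_i^2\le\eta^2\|x\|_2^2.$$
Sum Proposition 5 over the coordinates. Since $2^{p-1}\eta^2\le1/2$, we obtain
$$\int_0^Tt^{p-3}\|x\|_2^2\,dt\le\frac2p(2p+1)^p\|x_0\|_p^p.$$
By (7), $\|x(t)\|_2^2\ge2F(t)/L\ge(T-t)^2/\kappa$. Therefore
$$T^p\le\kappa(p-1)(p-2)(2p+1)^p\|x_0\|_p^p.$$
The hypothesis forces $\eta^2\le1/8$, so $\kappa<2.1$. Also, $(p-1)(p-2)\le0.4\cdot2^p$ for $p\ge3$. Hence $T\le2(2p+1)\|x_0\|_p\le5p\|x_0\|_p$. •

### 3.2 Lower bounds

Our examples divide the coordinates into blocks $0,\dots,N$. Only block $0$ starts away from the minimizer. While it returns, it pushes all the other blocks outward. At time $t_j$, block $j$ turns back and takes over the pushing of the later blocks. We realize this motion with a regularized maximum of affine functions, using the smoothing technique of Nesterov [9].

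**Proposition 7** *Take positive integers $n_0,\dots,n_N$, positive numbers $a_0,\dots,a_N$, and times*
$$\tfrac12=t_0<t_1<s_1\le t_2<s_2\le\dots\le t_N<s_N,\qquad s_j<2t_{j-1}.$$
*For $1\le j\le N$, put $b_j=a_j+n_jt_j$ and suppose that*

$$\gamma_j:=a_{j-1}(2t_{j-1}-s_j)-b_j(2t_j-s_j)>0.\tag{13}$$

*Then $\delta_j:=(a_{j-1}-b_j)(s_j-t_j)$ is positive. Suppose also that*

$$\Lambda:=\max_{1\le j\le N}\frac2{\delta_j}\Big(\frac{a_{j-1}^2}{n_{j-1}}+\frac{b_j^2}{n_j}\Big)\le\kappa-1.\tag{14}$$

*Let $d=\sum_jn_j$, and let $x_0\in\mathbb R^d$ have its first $n_0$ entries equal to one and the others zero. There is a $C^\infty$ function in $\mathcal F_\kappa^d$, minimized at $0$, for which every solution from $x_0$ has $T>t_N$.*

**PROOF.** Condition (13) implies $a_{j-1}>b_j$, so $\delta_j>0$.

*Step 1: the function.* Split the coordinates into consecutive blocks of sizes $n_0,\dots,n_N$, with indicator vectors $\mathbf 1_0,\dots,\mathbf 1_N$. Define
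$$u_j=\frac{a_{j-1}}{n_{j-1}}\mathbf 1_{j-1}-\frac{b_j}{n_j}\mathbf 1_j,\qquad\Omega=\{\theta\in\mathbb R^N:0\le\theta_1\le\dots\le\theta_N\le1\},$$
and

$$h(x)=\max_{\theta\in\Omega}\sum_{j=1}^N\Big(\theta_j(u_j\cdot x-\gamma_j)-\frac{\delta_j}2\theta_j^2\Big),\qquad f(x)=\frac12\|x\|_2^2+h(x).\tag{15}$$

The function $h$ is convex and nonnegative, and it vanishes near $0$. The maximizer $\theta(x)$ is unique and continuous in $x$, and $\nabla h(x)=\sum_j\theta_j(x)u_j$.

Let $\Delta$ denote the difference between values at two points. Adding their optimality conditions gives $\sum_j\delta_j(\Delta\theta_j)^2\le\Delta\nabla h\cdot\Delta x$. Each coordinate belongs to the support of at most two of the $u_j$, so
$$\|\Delta\nabla h\|_2^2\le2\sum_j\|u_j\|_2^2(\Delta\theta_j)^2\le\Lambda\,\Delta\nabla h\cdot\Delta x.$$
Thus $f$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and is minimized at $0$.

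*Step 2: the maximizer along a curve.* For $0\le t\le t_N$, set $\xi(t)=\sum_jz_j(t)\mathbf 1_j$, where
$$z_0(t)=(1-t)_+,\qquad z_j(t)=\min\{t,(2t_j-t)_+\}\quad(j\ge1).$$
Let $\vartheta_j(t)$ equal $1$ for $t\le t_j$, equal $0$ for $t\ge s_j$, and be affine in between. Then $\vartheta(t)\in\Omega$. We claim that $\theta(\xi(t))=\vartheta(t)$.

At $x=\xi(t)$ and $\theta=\vartheta(t)$, the derivative of the sum in (15) with respect to $\theta_j$ is
$$q_j(t)=a_{j-1}z_{j-1}(t)-b_jz_j(t)-\gamma_j-\delta_j\vartheta_j(t).$$
On $[t_j,2t_{j-1}]$ this equals $(a_{j-1}-b_j)(s_j-t)-\delta_j\vartheta_j(t)$. After $2t_{j-1}$ it is at most $-\gamma_j$. Hence

$$q_j(t)=0\ \text{ for }t_j\le t\le s_j,\qquad q_j(t)<0\ \text{ for }t>s_j.\tag{16}$$

For $t<t_N$, let $k=k(t)$ be the least index $k\ge1$ with $t_k>t$. For $j\ge k$, put $Q_j(t)=\sum_{i=k}^jq_i(t)$. Since $q_i(t_i)=0$, the function $Q_j$ is continuous on $[0,t_j)$ and tends to $0$ at $t_j$. Between the times $t_i$ we have $\dot z_{k-1}=-1$ and $\dot z_i=1$ for $i\ge k$, so
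$$\dot Q_j=-a_{k-1}-\sum_{i=k}^{j-1}(b_i-a_i)-b_j<0.$$
Therefore $Q_j\ge0$. For any $\theta\in\Omega$, set $\theta_{N+1}=1$. Then (16) and summation by parts give
$$\sum_{j=1}^Nq_j(\theta_j-\vartheta_j)\le\sum_{j=k}^Nq_j(\theta_j-1)=-\sum_{j=k}^NQ_j(\theta_{j+1}-\theta_j)\le0.$$
This is the optimality condition for the concave problem (15), which proves the claim.

*Step 3: the curve is a solution.* On a block $j$ with $1\le j<N$, every entry of $\nabla f(\xi(t))$ equals
$$z_j-t_j\vartheta_j+\frac{a_j}{n_j}(\vartheta_{j+1}-\vartheta_j).$$
For $t\le t_j$ this is $t-t_j$. On $(t_j,2t_j)$ it is positive, because $s_j<2t_j$ implies $z_j>t_j\vartheta_j$ there. For $t\ge2t_j$ it vanishes, because $s_{j+1}<2t_j$.

On block $0$ the entry is $z_0+a_0\vartheta_1/n_0$, which is positive before $2t_0$ and zero from then on. On block $N$ it is $t-b_N/n_N<0$. Thus $\xi$ solves (5) on $[0,t_N]$, with $\xi(0)=x_0$ and $\xi(t_N)\ne0$.

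*Step 4: uniqueness.* Suppose a solution $x$ agrees with $\xi$ up to a time $\bar t<t_N$. We show that they agree slightly longer. This is clear for the blocks on which $\nabla f(\xi(\bar t))$ is nonzero.

Consider a block $j$ with $\bar t\ge2t_j$. By (16), $q_i(\bar t)<0$ for all $i\le j+1$. By continuity, the same derivatives are negative at $(v,\theta(v))$ for all $v$ near $\xi(\bar t)$. Replacing the first $j+1$ entries of $\theta(v)$ by zero gives another point of $\Omega$, so optimality forces those entries to vanish. Hence $\nabla f(v)$ agrees with $v$ on block $j$, and this block stays at zero.

The only remaining case is a single block $j\ge1$ with $\bar t=t_j$. For $t$ slightly larger than $t_j$, the speed bound shows that each of its coordinates is at least $z_j(t)$, while all other blocks agree with $\xi(t)$. The function $h$ is convex and depends on block $j$ only through the sum of its coordinates. Each entry of $\nabla f(x(t))$ on this block is therefore at least the corresponding entry of $\nabla f(\xi(t))$, which is positive. So the block has velocity $-1$, as it does along $\xi$.

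It follows that $\xi$ is the only solution from $x_0$ on $[0,t_N]$.

*Step 5: smoothing.* Convolve $f$ with a smooth, even probability density supported in a ball of radius $\rho$. The result is a $C^\infty$ function in $\mathcal F_\kappa^d$. For small $\rho$ it is minimized at $0$, since $h$ vanishes near $0$. Its gradient converges uniformly to $\nabla f$ as $\rho\to0$.

Suppose that, along a sequence $\rho\to0$, these functions had solutions from $x_0$ with $T\le t_N$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,t_N]$ to a curve that has $1$-Lipschitz coordinates and ends at $0$. Wherever a component of $\nabla f$ is nonzero on the limit curve, the approximating components eventually have the same sign nearby. The limit therefore solves (5) for $f$. This contradicts Step 4, so every sufficiently small $\rho$ gives the required function. •

We now choose the parameters in two ways.

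**Theorem 8** *There are absolute constants $\kappa_0\ge24^4$, $c>0$ and $C_0\ge1$ with the following property. In each case below, there exist a dimension $d$, a $C^\infty$ function in $\mathcal F_\kappa^d$ minimized at $0$, and a point $x_0$ with $n$ entries equal to one and the others zero, such that every solution from $x_0$ satisfies the stated bound.*

*(i) For any $\kappa\ge\kappa_0$ and any integer $n\ge1$, one can take $d\le C_0(n+\log^2\kappa)$, with*
$$T\ge c\,\kappa^{1/3}n^{1/3-4\kappa^{-1/4}}.$$

*(ii) For $1<\kappa\le2$, $0<\beta\le1/4$ and any integer $N\ge1$, let $m=\lceil1024\,\beta^{-2}(\kappa-1)^{-2}\rceil$. One can take $n=m^N$ and $d\le2n$, with*
$$T\ge\tfrac12(2-2\beta)^N.$$

**PROOF.** (i) Let $\varepsilon=\max\{4\kappa^{-1/4},1/\log(\kappa n)\}\le1/6$. For an integer $N$ to be chosen, put
$$\sigma_j=\max\Big\{\varepsilon,\frac2{12+\min\{j,N-j\}}\Big\},\qquad0\le j\le N.$$
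Then $\sigma_j\le\sigma_0=1/6$, and consecutive terms differ by a factor less than two. Starting from $t_0=1/2$, define
$$t_j=(1+\sigma_j)t_{j-1},\qquad s_j=(1+\tfrac32\sigma_j)t_{j-1}.$$
These times are ordered as Proposition 7 requires. Set
$$a_j=\frac{\kappa n}{1728}\,\frac{t_0^3}{t_j^2}\exp\Big(-4\sum_{i=1}^j\sigma_i^2\Big),\qquad\nu_j=\frac{48a_j}{\kappa\sigma_j^2t_j},\qquad n_j=\lceil\nu_j\rceil.$$
In particular, $n_0=n$.

*Choice of $N$.* Write $\tau_N=t_N/t_0$. The bounds $\sigma_i\ge2/(12+i)$ and $\sigma_i\ge2/(12+N-i)$ give telescoping products, from which

$$t_j/t_0\ge c(12+j)^2\ge c\sigma_j^{-2},\qquad t_N/t_j\ge c(12+N-j)^2\ge c\sigma_j^{-2}.\tag{17}$$

Also,
$$\sum_{i=1}^N\sigma_i^2\le\varepsilon\sum_{i=1}^N\sigma_i+8\sum_{i\ge12}i^{-2}\le2\varepsilon\log\tau_N+1.$$
Together with the second part of (17), this shows that
$$R_j:=\sigma_j^2a_j/t_j\ge c_1\kappa n\,\tau_N^{-3-8\varepsilon},\qquad0\le j\le N,$$
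for an absolute constant $c_1\in(0,1]$.

Increasing $N$ by one adds one element to the multiset $\{\sigma_1,\dots,\sigma_N\}$, so $1+\varepsilon\le\tau_{N+1}/\tau_N\le7/6$. Choose the largest $N$ with $\tau_N^{3+8\varepsilon}\le c_1\kappa n/2$. Such an $N\ge1$ exists if $\kappa_0$ is large enough. Then $R_j\ge2$ for all $j$, and

$$t_N\ge c(\kappa n)^{1/(3+8\varepsilon)}\ge c(\kappa n)^{1/3-\varepsilon}\ge c\,\kappa^{1/3}n^{1/3-4\kappa^{-1/4}}.\tag{18}$$

The last step uses the definition of $\varepsilon$ and the boundedness of $\kappa^{-1/4}\log\kappa$.

*Verification of (13).* Since $\kappa\sigma_j^4\ge256$, we have $\nu_j\le R_j/2$. Hence $n_j\le R_j$, that is, $b_j\le(1+\sigma_j^2)a_j$. Therefore

$$\frac{a_{j-1}}{b_j}\ge(1+\sigma_j)^2\exp(3\sigma_j^2)>1+2\sigma_j+4\sigma_j^2\ge\frac{1+\sigma_j/2}{1-3\sigma_j/2}=\frac{2t_j-s_j}{2t_{j-1}-s_j}.\tag{19}$$

*Verification of (14).* By (19), $b_j\le(1-\sigma_j)a_{j-1}$, so $\delta_j\ge\frac12a_{j-1}\sigma_j^2t_{j-1}$. Since $n_j\ge\nu_j$,
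$$\frac{a_{j-1}^2}{n_{j-1}}+\frac{b_j^2}{n_j}\le\frac{\kappa a_{j-1}}{48}\big(\sigma_{j-1}^2t_{j-1}+(1+\sigma_j^2)\sigma_j^2t_j\big)\le\frac\kappa8a_{j-1}\sigma_j^2t_{j-1}.$$
Thus $\Lambda\le\kappa/2\le\kappa-1$. Proposition 7 and (18) give the bound on $T$.

*The dimension.* The first part of (17) gives $\nu_j\le Cn(12+j)^{-4}$. Moreover, $(1+\varepsilon)^N\le\tau_N\le\kappa n$ gives $N\le2\log^2(\kappa n)$. Hence
$$d\le N+1+\sum_j\nu_j\le C_0(n+\log^2\kappa).$$

(ii) Let $\alpha=\beta(\kappa-1)/8$, so that $m\ge16/\alpha^2$. Choose
$$t_j=\tfrac12(2-2\beta)^j,\qquad s_j=(2-\beta)t_{j-1},\qquad n_j=m^{N-j},\qquad a_j=\alpha n_jt_j.$$
The times are ordered as required, since $(2-2\beta)^2>2$, and $d\le2m^N$. We have
$$b_j\le4n_jt_{j-1}\le\alpha a_{j-1}/4\le\beta a_{j-1}/32.$$
Hence $\gamma_j\ge(\beta a_{j-1}-2b_j)t_{j-1}>0$. Furthermore,
$$\delta_j\ge\tfrac12\alpha\beta\,n_{j-1}t_{j-1}^2,\qquad\frac{a_{j-1}^2}{n_{j-1}}+\frac{b_j^2}{n_j}\le2\alpha^2n_{j-1}t_{j-1}^2.$$
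Thus $\Lambda\le8\alpha/\beta=\kappa-1$, and Proposition 7 applies. •

### 3.3 The critical exponent

Let $\mathcal T(d,\kappa)$ be the supremum of the settling times over all $f\in\mathcal F_\kappa^d$ and all solutions with $\|x_0-x_*\|_\infty\le1$.

**Corollary 9** *For every $\kappa>1$, we have $3<p_*(\kappa)<\infty$. In addition:*

*(i) For $\kappa\ge\kappa_0$,*
$$\tfrac1{16}\kappa^{-1/4}\le p_*(\kappa)-3\le72\,\kappa^{-1/4}.$$
*For such $\kappa$ and $1\le p\le3+\frac1{16}\kappa^{-1/4}$, the least constant $K$ in (2) lies between $c\kappa^{1/3}$ and $8\kappa^{1/3}$.*

*(ii) As $\kappa\downarrow1$,*
$$p_*(\kappa)=2\log_2\frac1{\kappa-1}+O\Big(\log\log\frac1{\kappa-1}\Big).$$

*(iii) For $\kappa\ge\kappa_0$ and $d\ge2C_0\log^2\kappa$,*
$$c\,\kappa^{1/3}d^{\,1/3-4\kappa^{-1/4}}\le\mathcal T(d,\kappa)\le8\,\kappa^{1/3}d^{\,1/3-\kappa^{-1/4}/147}.$$

**PROOF.** Theorem 6 gives all the lower bounds on $p_*$ and the upper bound on $K$. It also gives the upper bound on $\mathcal T$, because $\|v\|_p\le d^{1/p}\|v\|_\infty$.

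In the examples of Theorem 8, $\|x_0-x_*\|_p=n^{1/p}$. Taking $n=1$ in Theorem 8(i) gives $K\ge c\kappa^{1/3}$ for every $p$. Letting $n\to\infty$ gives
$$p_*(\kappa)\le\frac3{1-12\kappa^{-1/4}}\le3+72\kappa^{-1/4}.$$
For the lower bound in (iii), take $n=\lfloor d/(2C_0)\rfloor$. If the example has fewer than $d$ variables, add variables that start at zero and contribute half their squares to $f$.

Letting $N\to\infty$ in Theorem 8(ii) gives
$$p_*(\kappa)\le\frac{\log_2m}{1+\log_2(1-\beta)},\qquad1<\kappa\le2.$$
Since $p_*$ is nonincreasing in $\kappa$, it is finite for every $\kappa>1$. The choice $\beta=\big(4+\log\frac1{\kappa-1}\big)^{-1}$ gives the upper bound in (ii). •

**Remark 10** *The factor $\kappa^{1/3}$ separates the two flows of [2]. For $f\in\mathcal F_\kappa^d$, a standard argument bounds the settling time of the normalized flow by $(1+\log\kappa)R$, where $R=\|x_0-x_*\|_2$. Along that flow the Euclidean distance to $x_*$ does not increase, so $F=f(x)-f(x_*)$ satisfies $\dot F\le-F/R$. Thus $F\le R^2/2$ at time $R\log\kappa$, and $\dot F\le-\sqrt{2F}$ leaves at most $R$ further time. By Theorem 8(i), the signed flow has no such logarithmic bound that is uniform in the dimension.*

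## 4 Applications to network consensus

For scalar consensus on a connected undirected graph, the signed flow settles in exactly half the range of the initial states [2, Remark 15]. That argument follows the largest and smallest states, and it does not carry over to weights that couple the components of each state. Theorem 6(i) covers this case.

Consider $n$ agents with states $P_i\in\mathbb R^m$ on a connected undirected graph with edge set $\mathcal E$. As in [12], assign a symmetric positive definite matrix $A_{ij}=A_{ji}$ to each edge. For $P=(P_1,\dots,P_n)$, define
$$\Phi(P)=\frac12\sum_{\{i,j\}\in\mathcal E}(P_i-P_j)'A_{ij}(P_i-P_j)=\frac12P'\mathcal LP.$$
Let $\lambda_2$ and $\lambda_{\max}$ be the smallest positive and the largest eigenvalue of the symmetric matrix $\mathcal L$. The signed flow of $\Phi$ is

$$\dot P_i=\operatorname{sgn}\Big(\sum_{j:\{i,j\}\in\mathcal E}A_{ij}(P_j-P_i)\Big).\tag{20}$$

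Each agent needs only its differences from its neighbors.

**Corollary 11** *Every Filippov solution of (20) is in consensus at all times*
$$t\ge\Big(\frac{9\lambda_{\max}}{8\lambda_2}\,\min_{v\in\mathbb R^m}\sum_{i=1}^n\|P_i(0)-v\|_3^3\Big)^{1/3}.$$

**PROOF.** The sublevel sets of $\Phi$ are convex, its Hessian is $\mathcal L$, and its gradient $\mathcal LP$ is orthogonal to $\ker\mathcal L$. Its critical points are the consensus states $(v,\dots,v)$. Assumption 1 therefore holds with any of them as $x_*$. Apply Theorem 6(i) and Lemma 2. •

For fixed $m$, bounded initial states and bounded $\lambda_{\max}/\lambda_2$, consensus is thus reached in time $O(n^{1/3})$. The gradient bound of [2] gives $O(n)$, and (3) gives $O(n^{1/2})$.

## 5 Conclusions

For strongly convex functions with condition number at most $\kappa$, where $\kappa>1$, the settling time of the signed gradient flow has a dimension-free bound in every $p$-norm below a finite critical exponent, and in none above it. We have found the order of $p_*(\kappa)-3$ as $\kappa\to\infty$, the leading term of $p_*(\kappa)$ as $\kappa\downarrow1$, and the optimal order $\kappa^{1/3}$ of the constant for $p\le3+\kappa^{-1/4}/16$.

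Our arguments do not give the exact value of $p_*(\kappa)$, nor do they decide whether (2) holds at that exponent. The lower bounds use nonquadratic functions, so quadratic objectives such as those of Section 4 may admit better estimates.

## References

[1] L. Balles, F. Pedregosa, and N. Le Roux. The geometry of sign gradient descent. arXiv:2002.08056, 2020.

[2] J. Cortés. Finite-time convergent gradient flows with applications to motion coordination. Preprint, whose numbering we use. Journal version: Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11):1993–2000, 2006.

[3] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, Dordrecht, 1988.

[4] K. Garg and D. Panagou. Fixed-time stable gradient flows: applications to continuous-time optimization. *IEEE Transactions on Automatic Control*, 66(5):2002–2015, 2021.

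[5] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *Journal of Machine Learning Research*, 22, 2021.

[6] V. Leplat, S. Mayorga, R. Hildebrand, and A. Gasnikov. Norm-constrained flows and sign-based optimization: theory and algorithms. arXiv:2508.18510.

[7] C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. In *Mathematical and Scientific Machine Learning*, PMLR 145, 2022.

[8] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[9] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103:127–152, 2005.

[10] P. Richtárik and X. Qian. Broximal gradient descent in general norms: convergence without Fejér monotonicity. arXiv:2611.24645, 2026.

[11] O. Romero and M. Benosman. Finite-time convergence in continuous-time optimization. In *International Conference on Machine Learning*, PMLR 119, 2020.

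[12] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn. Matrix-weighted consensus and its applications. *Automatica*, 89:415–419, 2018.
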